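\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\AErr}{\overline{\mathcal{E}}}
\newcommand{\atau}{\overline{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Eigenvalues Determine the Average Test Error of\\ Distributed Subgradient Descent, but Not That of Each Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the eigenvalues of a doubly stochastic, possibly non-symmetric, communication matrix determine about learning with distributed stochastic subgradient descent (Distributed SGD). For linear prediction with convex Lipschitz losses, with no smoothness, we show that they determine the worst-case test error averaged over the agents. We give upper and lower bounds that match, up to logarithmic factors, for every matrix, local sample size, step size and stopping time. The matrix enters only through the trace of a resolvent. With $m$ samples at each of $n$ agents, the hinge loss is learned at the optimal rate $1/\sqrt{nm}$ in about $nm$ iterations on a grid or a directed cycle, as on the complete graph. The eigenvalues do not determine the error of an individual agent. For smooth losses we show that the worst agent is governed by the largest diagonal entry of the same resolvent. We exhibit matrices with the eigenvalues of exact averaging under which one agent keeps a constant error while the average error vanishes. The non-smooth analysis uses neither consensus nor algorithmic stability. It shows that the agents' models vary regularly over the network at every scale, and that such families of models cannot overfit.
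\end{abstract}

\section{Introduction}

Suppose that $n$ agents each hold $m$ independent samples from one distribution, and that each wants a model that predicts well on new data. In Distributed SGD, which goes back to \citet{NO09}, every agent alternates a subgradient step on one of its own samples with a weighted average of its neighbours' models. The weights form a doubly stochastic matrix $P$. \citet{RR18} showed that this method needs no constraint or penalty if the step size and the stopping time are tuned to the spectral gap $1-\sigma_2(P)$. Up to logarithms, they obtain a test error of $(nm)^{-1/2}$ after $nm/(1-\sigma_2(P))$ iterations for smooth losses. For a class of non-smooth losses that includes the hinge loss they obtain $(nm)^{-1/3}$.

Their results are stated for every doubly stochastic $P$, with $\sigma_2(P)$ the second largest modulus of an \emph{eigenvalue}. The proofs bound the distance of each agent from the network average, following \citet{DAW12}. That step is valid for symmetric matrices, and for all matrices if $\sigma_2$ is read as a singular value. Without symmetry, eigenvalues say little about the speed of averaging: \citet{MS20} construct doubly stochastic matrices with eigenvalues $1,0,\dots,0$ and edge expansion at most $n^{-1/2}$. But the agents are asked to predict well, and this need not require them to agree. So we ask:
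\begin{center}
\emph{Do two communication matrices with the same eigenvalues learn equally well?}
\end{center}

We have not found this question in the literature. \citet{VHJ23} and \citet{TKS26} give optimisation bounds that involve the whole spectrum, for symmetric matrices and smooth objectives. In the latter work the spectral gap still governs the differences between local objectives, which is where finite local datasets enter. \citet{RR19} weaken the dependence on the gap for least squares when $m$ is large. A second line of work extends the stability analysis of \citet{HRS16} to decentralised methods \citep{LB24}, including directed graphs \citep{LSCS26} and non-smooth losses \citep{ZL25,WWLLS26}. Without smoothness, stability pays a term of order $\eta\sqrt t$ for step size $\eta$ and horizon $t$, already with one agent \citep{BFGT20}. It therefore certifies the optimal rate only after about $(nm)^2$ iterations. \citet{ALS22} avoid this cost for centralised gradient descent on linear models.

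\subsection{Contributions}

Our answer is yes for the average agent and no for individual agents. Both parts are expressed through the return probabilities of the Markov chain $P$. If $P$ has eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n\in\mathbb C$, define
\begin{equation}\label{eq:tau}
\tau_t(v):=\sum_{k\ge0}\Big(1-\frac1t\Big)^k(P^k)_{vv},
\qquad
\atau_t:=\frac1n\sum_v\tau_t(v)=\frac1n\sum_{i=1}^n\frac{1}{1-(1-1/t)\lambda_i}.
\end{equation}
Thus $\tau_t(v)$ is the discounted time that the chain started at $v$ spends at $v$. Its average is a trace, and so is a function of the eigenvalues.

\begin{enumerate}
\item \textbf{A spectral formula for non-smooth losses.} For linear prediction with convex $L$-Lipschitz losses and a risk minimiser of norm at most $G$, the worst-case test error of the average agent equals
\[
\min\Big\{GL,\frac{G^2}{\eta t}\Big\}+\eta L^2\Big(1+\frac{\atau_t}{m}\Big)
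\]
up to powers of $\log t$. This holds for every doubly stochastic matrix and is our main result (Theorem~\ref{thm:main}).
\item \textbf{Optimal rates and stopping times.} For the average agent, the formula improves the rate for the hinge loss from $(nm)^{-1/3}$ to $(nm)^{-1/2}$. It also identifies how many iterations this takes (Corollary~\ref{cor:main}).
\item \textbf{Individual agents.} For smooth losses we bound the error of every agent in terms of $\max_v\tau_t(v)$, and show that this term is necessary (Theorem~\ref{thm:smooth}). Between matrices with the same eigenvalues, the error of one agent can differ by a factor $n$, up to logarithms (Theorem~\ref{thm:cospectral}). In particular, the agent-by-agent bounds of \citet{RR18} need the singular value reading.
\end{enumerate}

Sections~\ref{sec:setting} and~\ref{sec:algo} fix the setting and the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:bounds} gives the two estimates behind the main one. Section~\ref{sec:conclusion} lists what remains open. Upper bounds are proved in Appendix~\ref{app:upper}, and lower bounds in Appendix~\ref{app:lower}.

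\section{Multi-Agent Learning}\label{sec:setting}

The agents form a set $V$ of size $n$. Agent $v$ holds $Z_{v,1},\dots,Z_{v,m}$, and all $nm$ observations are independent copies of a random variable $Z$. For every $z$, the loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\R^d$, and $\E|\ell(0,Z)|<\infty$. Write
\[
r(x):=\E\,\ell(x,Z),\qquad R_v(x):=\frac1m\sum_{k=1}^m\ell(x,Z_{v,k}),\qquad R(x):=\frac1n\sum_{v}R_v(x).
\]
We assume that $r$ has a minimiser $x^\star$ with $\|x^\star\|\le G$. (\citet{RR18} bound the norm of a minimiser of $R$ instead.) If agent $v$ outputs $\widehat X_v$, its Test Error and the Average Test Error are
\[
\Err_v:=\E\,r(\widehat X_v)-r(x^\star),\qquad \AErr:=\frac1n\sum_v\Err_v .
\]
The quantity $\AErr$ averages the errors of the agents' own models. By convexity it also bounds the error of their mean model. At most a fraction $\delta$ of the agents have $\Err_v>\AErr/\delta$.

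\begin{remark}[Local error decomposition]
The usual decomposition compares $r$ with the global empirical risk $R$. We compare it, at each agent, with that agent's own empirical risk:
\[
\AErr=\underbrace{\frac1n\sum_v\E[r(\widehat X_v)-R_v(\widehat X_v)]}_{\text{Local Generalisation Error}}
+\underbrace{\frac1n\sum_v\E[R_v(\widehat X_v)-R_v(x^\star)]}_{\text{Local Optimisation Error}}.
\]
The second term has a bound that is free of $P$, so the network acts only through the first. In \citet{RR18} the roles are the other way round.
\end{remark}

\section{Distributed Stochastic Subgradient Descent}\label{sec:algo}

Let $P$ be any $n\times n$ doubly stochastic matrix, and let $\partial\ell$ be a measurable choice of subgradient. Starting from $X^1_v=0$, the algorithm runs
\begin{equation}\label{eq:alg}
X^{s+1}_v=\sum_{w}P_{vw}\big(X^s_w-\eta g^s_w\big),\qquad g^s_w:=\partial\ell\big(X^s_w,Z_{w,\kappa^s_w}\big),
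\end{equation}
where the indices $\kappa^s_w$ are independent and uniform on $\{1,\dots,m\}$. Agent $v$ outputs $\widehat X_v:=\frac1t\sum_{s=1}^tX^s_v$. If $P$ is invariant under a transitive group of permutations of $V$, then $\Err_v=\AErr$ for all $v$.

Throughout, $t\ge2$ and $\Lambda:=\log_2(3t)$. The matrix $J$ has all entries equal to $1/n$, and $c_0>0$ is a universal constant. The symbols $\simeq$ and $\widetilde O$ hide constants and powers of $\log(nt)$.

\section{Results}\label{sec:results}

Section~\ref{sec:nonsmooth} treats the average agent with non-smooth losses. Section~\ref{sec:smooth} treats every agent with smooth losses. Section~\ref{sec:cospectral} shows what the eigenvalues leave undetermined.

\subsection{Non-Smooth Losses}\label{sec:nonsmooth}

\begin{assumption}[Linear prediction]\label{ass:linear}
The loss has the form $\ell(x,z)=\varphi(\ip{x}{\psi(z)},z)$, where $\varphi(\cdot,z)$ is convex and $1$-Lipschitz and $\|\psi(z)\|\le L$ for every $z$.
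\end{assumption}

This covers the hinge, absolute, quantile and logistic losses with bounded features, in any dimension. Let $\AErr^\star$ be the supremum of $\AErr$ over all dimensions, losses and distributions that satisfy Assumption~\ref{ass:linear} and $\|x^\star\|\le G$.

\begin{theorem}[Average Test Error for convex and Lipschitz losses]\label{thm:main}
For every doubly stochastic $P$, and all $m\ge1$, $\eta>0$ and $t\ge2$,
\begin{align*}
\AErr^\star&\le 2\min\Big\{GL,\frac{G^2}{\eta t}\Big\}+5\eta L^2+114\,\Lambda^2\,\frac{\eta L^2\,\atau_t}{m},\\
\AErr^\star&\ge c_0\Big(\min\Big\{GL,\frac{G^2}{\eta t}\Big\}+\eta L^2+\frac{1}{\Lambda}\,\frac{\eta L^2\,\atau_t}{m}\Big).
\end{align*}
Hence two matrices with the same eigenvalues have the same $\AErr^\star$, up to a factor $O(\log^3t)$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:main} and~\ref{app:lowermain}.
\end{proof}

The matrix need not be symmetric, diagonalisable, aperiodic or irreducible. Some restriction on the loss is to be expected. For $P=J$ and $m=1$ the algorithm is full-batch subgradient descent, which can overfit general convex losses by order $\eta\sqrt t$ \citep{AKL21}.

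To tune the algorithm, define $\mathcal K:=\sum_{i\ge2}1/|1-\lambda_i|$. For symmetric $P$ this is Kemeny's constant, and always $\mathcal K\le n/(1-\sigma_2(P))$.

\begin{corollary}[Implicit regularisation for convex and Lipschitz losses]\label{cor:main}
For every $t\ge2$,
\[
\inf_{\eta>0}\AErr^\star\simeq GL\sqrt{\frac1t+\frac{\atau_t}{mt}} .
\]
If $t\ge nm+\mathcal K$ and $\eta=G\sqrt{nm}/(Lt\Lambda)$, then $\AErr^\star=O(GL\Lambda/\sqrt{nm})$. Up to logarithms, the last column below gives the number of iterations that is necessary and sufficient for this rate.
\begin{center}
\upshape
\begin{tabular}{l|l|l|l}
Network & $\mathcal K$ & $nm/(1-\sigma_2(P))$ & Iterations needed\\ \hline
Complete graph & $n$ & $nm$ & $nm$\\
Square grid & $n\log n$ & $n^2m$ & $nm$\\
Cycle & $n^2$ & $n^3m$ & $nm+n^2$\\
Directed cycle & $n\log n$ & $n^3m$ & $nm$
\end{tabular}
\end{center}
In the first three rows, each edge has weight $1/(d_{\max}+1)$, where $d_{\max}$ is the largest degree. In the last row, each agent gives weight $1/2$ to itself and $1/2$ to its predecessor.
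\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The third column is the stopping time of \citet{RR18} for smooth losses. On the directed cycle, averaging takes order $n^2$ steps. For $m\ll n$, every agent there reaches the optimal rate long before the network has mixed.

\subsection{Smooth Losses}\label{sec:smooth}

With smoothness we can drop Assumption~\ref{ass:linear} and follow each agent separately.

\begin{theorem}[Test Error of every agent for convex, Lipschitz, and smooth losses]\label{thm:smooth}
Suppose that each $\ell(\cdot,z)$ has a $\beta$-Lipschitz gradient and that $\eta\beta\le2$. For every doubly stochastic $P$,
\[
\max_v\Err_v\le\Lambda\Big(\frac{G^2}{2\eta t}+\eta L^2+\frac{11\,\eta L^2}{m}\max_v\tau_t(v)\Big),
\]
and the same inequality holds with both maxima replaced by averages. Conversely, for all $P,m,\eta,t$ and every $v$ with $\tau_t(v)\ge12$, there is a problem with $\eta\beta\le2$ and $x^\star=0$ for which
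\[
\Err_v\ge \frac{c_0}{\Lambda^2}\,\frac{\eta L^2\,\tau_t(v)}{m}.
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:smooth} and~\ref{app:lowermain}.
\end{proof}

\begin{corollary}[Implicit regularisation for convex, Lipschitz, and smooth losses]\label{cor:smooth}
In the setting of Theorem~\ref{thm:smooth}, take $\eta=G\sqrt{nm}/(Lt)$. If $t\ge nm+n/(1-\sigma_2(P))$, then $\AErr=O(GL\Lambda/\sqrt{nm})$. If $t\ge nm+n^2/(1-\sigma_2(P))$, the same bound holds for every $\Err_v$. Up to logarithms, the term $n^2/(1-\sigma_2(P))$ cannot be reduced in a guarantee for every agent that depends only on the eigenvalues, whatever the step size.
\end{corollary}
\begin{proof}
See Appendices~\ref{app:cor} and~\ref{app:cospectral}.
\end{proof}

\subsection{Matrices with the Same Eigenvalues}\label{sec:cospectral}

Our examples use a Huber loss on $\R$. Given $\eta$, $L$ and a real number $b\ge1$, put $a:=\eta Lb/2$ and
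\begin{equation}\label{eq:huber}
\ell_b(x,z):=\begin{cases}(x-z)^2/(2\eta b)&\text{if }|x-z|\le2a,\\ L|x-z|-La&\text{otherwise.}\end{cases}
\end{equation}
This loss satisfies Assumption~\ref{ass:linear} and is smooth with $\eta\beta=1/b$.

\begin{theorem}[What the eigenvalues do not determine]\label{thm:cospectral}
Let $n\ge4$, $\sigma\in[0,1)$ and $1\le\nu\le n/2$, with $n-\nu$ even. Put $T:=n/(25(1-\sigma)\ln n)$. There are a doubly stochastic $P$ with the same eigenvalues as $\sigma I+(1-\sigma)J$, and a set $C$ of $\nu$ agents, such that the following hold for the loss $\ell_b$, for all $\eta>0$, $2\le b\le t$ and $v\in C$.
\begin{enumerate}
\item[(a)] If $b\le T$ and $Z$ is uniform on $\{-a,a\}$, then $x^\star=0$ and $\Err_v\ge2^{-13}\eta L^2b/(\nu m)$.
\item[(b)] Let $\nu=n/2$ and $b\le T/64$. For the fixed dataset whose observations equal $a$ in $C$ and $-a$ outside $C$, the minimiser of $R$ is $0$, and $R(\widehat X_v)-R(0)\ge2^{-13}\eta L^2b$.
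\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cospectral}.
\end{proof}

Take $m=1$, and $b$ and $t$ of order $T$. With the matrix $\sigma I+(1-\sigma)J$, both errors are $\widetilde O(\eta L^2/(1-\sigma))$ at every agent. This follows from Theorem~\ref{thm:main} in case (a), and from the optimisation bound of \citet{RR18} in case (b). So in (a), $\nu$ agents lose a factor $n/\nu$. Up to logarithms, this is the most that the bound on the average allows. In (b), even the average loses a factor $n$. Theorem~\ref{thm:main} therefore cannot be obtained from an optimisation bound that holds for every dataset.

\begin{remark}[Eigenvalues or singular values]
Take $n$ odd and large, $\sigma=0$, $\nu=m=L=1$, $t=n$, $\eta$ of order $n^{-1/2}$, and $b=2/\eta$. Then $a=1$, the learning problem does not depend on $n$, and the minimiser of $R$ lies in $[-1,1]$. Part (a) gives an agent with $\Err_v\ge2^{-12}$, while $\AErr=\widetilde O(n^{-1/2})$. The two Test Error theorems of \citet{RR18}, read with eigenvalues, would give $\Err_v\to0$. Their results for symmetric matrices, which include all their examples, are unaffected.
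\end{remark}

\section{Generalisation and Optimisation Error Bounds}\label{sec:bounds}

We now describe the proof of the upper bound in Theorem~\ref{thm:main}. In this section and in Appendices~\ref{app:res}--\ref{app:main}, we translate the parameter so that $x^\star=0$. This preserves Assumption~\ref{ass:linear}. The agents then start from a common point of norm at most $G$.

A \emph{configuration} is a family $U=(U_v)_{v\in V}$ of points of $\R^d$. Configurations carry the inner product $\ip{U}{U'}:=\frac1n\sum_v\ip{U_v}{U'_v}$ and its norm. Matrices act on the index $v$. By Jensen's inequality, doubly stochastic matrices do not increase the norm. Put
\[
F(U):=\frac1n\sum_v\big(R_v(U_v)-R_v(0)\big),\qquad f(U):=\frac1n\sum_v\big(r(U_v)-r(0)\big)\ge0,\qquad\Delta:=F-f .
\]
Let $A:=I-P$. For $q\ge1$, the resolvent
\[
K_q:=\big(I+(q-1)A\big)^{-1}=\frac1q\sum_{k\ge0}\Big(1-\frac1q\Big)^kP^k
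\]
is doubly stochastic, and averages over about $q$ steps of the chain. Let $\mathcal Q:=\{2,4,8,\dots\}\cap[2,t]$. We measure the roughness of a configuration by the norm $N$ defined by
\[
N(U)^2:=\max\Big\{\frac{\|U\|^2}{t},\ \max_{q\in\mathcal Q}\frac{\|U-K_qU\|^2}{q-1}\Big\}.
\]

\subsection{Generalisation Error Bound through Chaining over Resolvents}

The first estimate says that a configuration can fit the local datasets better than the population only by being rough.

\begin{lemma}[Uniform Local Generalisation Error bound]\label{lem:gen}
Under Assumption~\ref{ass:linear}, for every $\alpha>0$,
\[
\E\sup_U\big\{|\Delta(U)|-\alpha N(U)^2\big\}\le\frac{2\Psi^2}{\alpha},\qquad\text{where }\Psi:=L\Lambda\sqrt{\atau_t/m}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

Subtracting a quadratic term inside the supremum follows \citet{LRS15}. For symmetric matrices one can use the Dirichlet form $\ip{AU}{U}$ in place of the scales in $N$, as in graph-regularised multi-task learning \citep{Mau06}. In general that form sees only $(P+P^\top)/2$, and cannot tell the directed cycle from the undirected one.

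\subsection{Optimisation Error Bound and Regularity}

The second estimate says that the algorithm produces configurations that are not rough. For $1\le s\le t$, put
\[
\widehat Y^s:=\frac1s\sum_{i=1}^s(X^i-\eta g^i),\qquad S:=\sup_U\Big\{\eta|\Delta(U)|-\frac1{26}N(U)^2\Big\}.
\]

\begin{lemma}[Local Optimisation Error and regularity]\label{lem:opt}
For $1\le s\le t$,
\begin{align}
\eta\,\E F(\widehat Y^s)+\frac{\E\|X^{s+1}\|^2}{2s}&\le\frac{G^2}{2s}+\frac32\eta^2L^2,\label{eq:opt}\\
\frac{12}{13}\,\E N(\widehat Y^s)^2&\le2\,\E S+\frac{G^2+3\,\E\|\widehat Y^s\|^2}{s}+4\eta^2L^2.\label{eq:reg}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

For non-symmetric $P$, the term $AU$ is not the gradient of a penalty. Still, $\widehat Y^s$ approximately solves the variational inequality for $A+\eta\,\partial F$. We test this inequality against the smoothed configuration $K_q\widehat Y^s$. Smoothing cannot increase $f$, so any roughness has to be paid for by $\Delta$. Testing against a resolvent is a classical device for sums of monotone operators \citep{Bre73}. The two lemmas bound overfitting by roughness and roughness by overfitting, and Appendix~\ref{app:main} combines them.

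\section{Conclusion}\label{sec:conclusion}

When the agents' data come from one distribution, the eigenvalues of the communication matrix determine the worst-case Average Test Error of Distributed SGD for Lipschitz linear prediction. They do not determine how that error is shared among the agents, or the training error on an arbitrary dataset.

We have not settled the logarithmic factors in Theorem~\ref{thm:main}. We do not know whether Assumption~\ref{ass:linear} can be weakened to the Rademacher complexity condition of \citet{RR18}. We also do not know whether $\max_v\tau_t(v)$ governs the worst agent for non-smooth losses.

\appendix

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{Resolvents}\label{app:res}

\begin{lemma}\label{lem:res}
The following hold.
\begin{enumerate}
\item[(i)] For $1\le q\le t$ and $v\in V$, $\sum_w(K_q)_{wv}^2\le(K_q)_{vv}\le\tau_t(v)/q$.
\item[(ii)] For $q\ge1$, $\|U-K_qU\|^2\le(q-1)\ip{AU}{U-K_qU}$ and $N(K_qU)\le N(U)$.
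\item[(iii)] With $q^*:=\max\mathcal Q$,
\[
I=K_{q^*}+\sum_{q\in\mathcal Q}\frac{q}{2(q-1)}K_{q/2}(I-K_q).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $P$ does not increase norms, the quadratic form of $A$ is non-negative.

(i) Let $y\in\R^n$ be column $v$ of $K_q$. Then $(I+(q-1)A)y$ is the $v$-th unit vector, so $(K_q)_{vv}=y^\top(I+(q-1)A)y\ge y^\top y$. The second inequality follows by comparing the two series term by term.

(ii) The configuration $D:=U-K_qU$ satisfies $(I+(q-1)A)D=(q-1)AU$. Taking the inner product with $D$ gives the first claim. The second holds because the resolvents commute and do not increase norms.

(iii) We have $K_{q/2}-K_q=\frac q2K_{q/2}AK_q$ and $(q-1)AK_q=I-K_q$. Sum over $q\in\mathcal Q$ and use $K_1=I$.
\end{proof}

Part (i) is where eigenvalues take over from singular values: it bounds the squared Frobenius norm of a resolvent by its trace.

\subsection{Proof of Lemma~\ref{lem:gen}}\label{app:gen}

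We use the contraction inequality of \citet[Lemma~5]{MZ03}. Let $\varepsilon_i$ be independent uniform signs, and suppose that $|\phi_i(\theta)-\phi_i(\theta')|\le|\chi_i(\theta)-\chi_i(\theta')|$ for all $i,\theta,\theta'$. Then, for any function $c$,
\[
\E\sup_\theta\Big\{c(\theta)+\sum_i\varepsilon_i\phi_i(\theta)\Big\}\le\E\sup_\theta\Big\{c(\theta)+\sum_i\varepsilon_i\chi_i(\theta)\Big\}.
\]
Let $S_\pm:=\sup_U\{\pm\Delta(U)-\alpha N(U)^2\}$. Both are non-negative, as $U=0$ shows, so the supremum in the lemma is at most $S_++S_-$. Put $\xi_v:=\frac1m\sum_k\varepsilon_{v,k}\psi(Z_{v,k})$. Symmetrisation, followed by contraction conditionally on the data, gives
\begin{align*}
\E S_\pm&\le2\,\E\sup_U\Big\{\frac1{nm}\sum_{v,k}\varepsilon_{v,k}\big(\ell(U_v,Z_{v,k})-\ell(0,Z_{v,k})\big)-\frac\alpha2N(U)^2\Big\}\\
&\le2\,\E\sup_U\Big\{\ip{\xi}{U}-\frac\alpha2N(U)^2\Big\}.
\end{align*}
Expand $U$ by Lemma~\ref{lem:res}(iii) and apply the Cauchy--Schwarz inequality to each term. Since $q/(2\sqrt{q-1})\le\sqrt{q/2}$ for $q\ge2$, we obtain $\ip{\xi}{U}\le\Xi\,N(U)$, where
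\[
\Xi:=\sqrt t\,\|K_{q^*}^\top\xi\|+\sum_{q\in\mathcal Q}\sqrt{q/2}\,\|K_{q/2}^\top\xi\| .
\]
Hence $\E S_\pm\le\E\,\Xi^2/\alpha$.

The vectors $\xi_v$ are independent and centred, with $\E\|\xi_v\|^2\le L^2/m$. By Lemma~\ref{lem:res}(i), for $1\le q\le t$,
\[
\E\|K_q^\top\xi\|^2\le\frac{L^2}{nm}\sum_{v,w}(K_q)_{vw}^2\le\frac{L^2\atau_t}{mq}.
\]
We have $t<2q^*$ and $|\mathcal Q|\le\log_2t$. Minkowski's inequality now gives $(\E\,\Xi^2)^{1/2}\le(\sqrt2+\log_2t)L\sqrt{\atau_t/m}\le\Psi$. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Fix $s$. Write $Y^i:=X^i-\eta g^i$, so that $X^{i+1}=PY^i$, and abbreviate $\widehat Y:=\widehat Y^s$. Let $\bar g^i$ be the conditional expectation of $g^i$ given the data and the indices drawn before step $i$. It is a subgradient of $F$ at $X^i$ for our inner product. Put
\[
\widehat g:=\frac1s\sum_{i=1}^sg^i,\qquad\zeta:=\frac1s\sum_{i=1}^s(g^i-\bar g^i),\qquad M:=\frac1s\sum_{i=1}^s\ip{g^i-\bar g^i}{X^i}.
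\]
The last two are averages of martingale differences, so $\E M=0$ and $\E\|\zeta\|^2\le L^2/s$. Since $PX^1=X^1$, induction gives $\|X^{i+1}-X^1\|\le i\eta L$. In particular, the iterates are bounded.

\paragraph{Optimisation.}
The quadratic form $\Gamma(U):=\|U\|^2-\|PU\|^2=2\ip{AU}{U}-\|AU\|^2$ is non-negative, hence convex. We have
\[
\|X^{i+1}\|^2=\|X^i\|^2-2\eta\ip{g^i}{X^i}+\eta^2\|g^i\|^2-\Gamma(Y^i).
\]
As $F$ is convex and $L$-Lipschitz, $F(\widehat Y)-F(U)\le\eta L^2+\frac1s\sum_i\ip{\bar g^i}{X^i-U}$. Combining these facts gives, simultaneously for all $U$,
\begin{equation}\label{eq:star}
\eta\big(F(\widehat Y)-F(U)\big)\le\frac{\|X^1\|^2-\|X^{s+1}\|^2}{2s}+\frac32\eta^2L^2-\frac12\Gamma(\widehat Y)-\eta\ip{\widehat g}{U}+\eta\ip{\zeta}{U}-\eta M .
\end{equation}
Setting $U=0$ and taking expectations proves \eqref{eq:opt}.

\paragraph{The variational inequality.}
Averaging $X^{i+1}=PY^i$ over $i$ gives
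\[
-\eta\widehat g=A\widehat Y+(X^{s+1}-X^1)/s .
\]
Thus $\|A\widehat Y\|\le2\eta L$, and $-\frac12\Gamma(\widehat Y)\le-\ip{A\widehat Y}{\widehat Y}+2\eta^2L^2$. Moreover,
\[
\|X^1\|^2-\|X^{s+1}\|^2+2\ip{X^{s+1}-X^1}{U}=\|X^1-U\|^2-\|X^{s+1}-U\|^2 .
\]
Substituting into \eqref{eq:star} yields, for all $U$,
\begin{equation}\label{eq:vi}
\ip{A\widehat Y}{\widehat Y-U}\le\eta\big(F(U)-F(\widehat Y)\big)+\frac{\|X^1-U\|^2}{2s}+\frac72\eta^2L^2+\eta\ip{\zeta}{U}-\eta M .
\end{equation}

\paragraph{Regularity.}
Inequality \eqref{eq:vi} holds for each realisation, so we may take $U=K_q\widehat Y$ with $q\in\mathcal Q$. Then $\|U\|\le\|\widehat Y\|$ and $N(U)\le N(\widehat Y)$. Also $f(U)\le f(\widehat Y)$, because $r$ is convex and $K_q$ is doubly stochastic. Therefore
\[
\eta\big(F(U)-F(\widehat Y)\big)\le\eta|\Delta(U)|+\eta|\Delta(\widehat Y)|\le2S+\frac1{13}N(\widehat Y)^2 .
\]
Next, $\|X^1-U\|^2\le2G^2+2\|\widehat Y\|^2$ and $\eta\ip{\zeta}{U}\le\|\widehat Y\|^2/s+s\eta^2\|\zeta\|^2/4$. So the right-hand side of \eqref{eq:vi} is at most
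\[
\Theta:=2S+\frac1{13}N(\widehat Y)^2+\frac{G^2+2\|\widehat Y\|^2}{s}+\frac72\eta^2L^2+\frac{s\eta^2}{4}\|\zeta\|^2-\eta M,
\]
which does not depend on $q$. Lemma~\ref{lem:res}(ii) gives $0\le\|\widehat Y-K_q\widehat Y\|^2/(q-1)\le\Theta$ for every $q\in\mathcal Q$. Since $s\le t$, it follows that $N(\widehat Y)^2\le\Theta+\|\widehat Y\|^2/s$. Taking expectations proves \eqref{eq:reg}. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:main}

If $\eta t<G/L$, each output lies within $G+t\eta L\le2G$ of $x^\star$, and so $\AErr\le2GL$. It remains to prove the bound with $2G^2/(\eta t)$ as its first term.

Let $\rho:=\max_{1\le i\le t+1}\E\|X^i\|^2$, which is finite. Then $\E\|\widehat Y^s\|^2\le2\rho+2\eta^2L^2$. Dividing \eqref{eq:reg} by $24$ gives
\[
\frac1{26}\E N(\widehat Y^s)^2\le\frac1{12}\E S+\frac{G^2+6\rho}{24s}+\frac{10}{24}\eta^2L^2 .
\]
Lemma~\ref{lem:gen} with $\alpha=1/(26\eta)$ gives $\E S\le52\eta^2\Psi^2$. By the definition of $S$, we have $\eta f(\widehat Y^s)\le\eta F(\widehat Y^s)+S+\frac1{26}N(\widehat Y^s)^2$. Together with \eqref{eq:opt}, these bounds give, for $1\le s\le t$,
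\begin{equation}\label{eq:loop}
\eta\,\E f(\widehat Y^s)+\frac{\E\|X^{s+1}\|^2}{2s}\le\frac{G^2+\rho/4}{s}+B,\qquad B:=2\eta^2L^2+57\eta^2\Psi^2 .
\end{equation}
As $f\ge0$ and $\|X^1\|\le G$, this implies $\rho\le2G^2+\rho/2+2tB$, that is, $\rho\le4G^2+4tB$. Now \eqref{eq:loop} at $s=t$ gives $\eta\,\E f(\widehat Y^t)\le2G^2/t+2B$. Finally $\|\widehat X-\widehat Y^t\|\le\eta L$, so
\[
\AErr=\E f(\widehat X)\le\E f(\widehat Y^t)+\eta L^2\le\frac{2G^2}{\eta t}+5\eta L^2+114\,\eta\Psi^2 .
\]
This is the stated bound. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:smooth}}\label{app:smooth}

We return to the original coordinates. Let $\widetilde X$ be the run of \eqref{eq:alg} with the same indices, but with $Z_{w,k}$ replaced by an independent copy $\widetilde Z$. Under the hypotheses of the theorem, \citet[Appendix~A.3.2]{RR18} prove, using no spectral information, that
\[
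\E\|\widetilde X^s_v-X^s_v\|\le\frac{2\eta L}{m}\sum_{j=1}^{s-1}(P^j)_{vw}.
\]
We need only $v=w$ and $s\le t$. The sum is then at most $e\,\tau_t(w)$, because $(1-1/t)^{t-1}\ge1/e$. Let $\Pi:\R^d\to\R^d$ be a deterministic $1$-Lipschitz map. Exchanging the two observations shows that $\E\,\ell(\Pi(X^s_w),Z_{w,k})=\E\,\ell(\Pi(\widetilde X^s_w),\widetilde Z)$. Also $\E\,r(\Pi(X^s_w))=\E\,\ell(\Pi(X^s_w),\widetilde Z)$. Averaging over $k$ gives
\begin{equation}\label{eq:stab}
\big|\E\,(r-R_w)(\Pi(X^s_w))\big|\le2e\,\eta L^2\tau_t(w)/m .
\end{equation}

To isolate one agent we adapt last-iterate arguments for the subgradient method \citep{SZ13,ZG23}, with Moreau envelopes as potentials \citep{DD19}. For $j\ge1$, let
\[
\Phi_j(x):=\min_y\Big\{r(y)+\frac{\|x-y\|^2}{2\eta j}\Big\}.
\]
The function $\Phi_j$ is convex, and the minimiser $\Pi_j(x)$ is a $1$-Lipschitz function of $x$. Moreover $r\le\Phi_1+\eta L^2/2$ and $\Phi_j(0)\le r(x^\star)+G^2/(2\eta j)$.

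Let $x'=\Pi_{j+1}(x)$ and $\|g\|\le L$. Choosing $y=(jx'+x)/(j+1)$ and using the convexity of $r$, we get
\begin{align*}
\Phi_j(x-\eta g)&\le r(x')+\frac{r(x)-r(x')}{j+1}+\frac{j\|x-x'\|^2}{2\eta(j+1)^2}-\frac{\ip{g}{x-x'}}{j+1}+\frac{\eta L^2}{2j}\\
&\le\Phi_{j+1}(x)+\frac{r(x)-r(x')-\ip{g}{x-x'}}{j+1}+\frac{\eta L^2}{2j}.
\end{align*}
Take $x=X^i_w$ and $g=g^i_w$. Then $\E\ip{g}{x-x'}\ge\E[R_w(x)-R_w(x')]$. Apply \eqref{eq:stab} to the identity map and to $\Pi_{j+1}$, and note that $4e\le11$. The convexity of $\Phi_j$ then gives
\[
\E\,\Phi_j(X^{i+1}_v)\le\sum_wP_{vw}\Big(\E\,\Phi_{j+1}(X^i_w)+\frac{11\eta L^2\tau_t(w)}{m(j+1)}+\frac{\eta L^2}{2j}\Big).
\]
Iterating this with $i=s-j$ for $j=1,\dots,s-1$ yields, for $s\le t$,
\[
\E\,r(X^s_v)-r(x^\star)\le\frac{G^2}{2\eta s}+\frac{\eta L^2}{2}\Big(1+\sum_{j=1}^{s-1}\frac1j\Big)+\frac{11\eta L^2}{m}\sum_{j=1}^{s-1}\frac1{j+1}\sum_w(P^j)_{vw}\tau_t(w).
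\]
Average over $s\le t$, using the convexity of $r$ and $\sum_{j\le t}1/j\le\Lambda$. The bound for the maximum follows because the rows of $P^j$ sum to one. The bound for the average follows because its columns do. \qed

\subsection{Calculations for Corollaries~\ref{cor:main} and~\ref{cor:smooth}}\label{app:cor}

\paragraph{Non-smooth losses.}
The first claim of Corollary~\ref{cor:main} follows by minimising both bounds of Theorem~\ref{thm:main} over $\eta$. The truncation at $GL$ affects only constants, since $\atau_t\le t$.

For $|\lambda|\le1$ and $\theta\in[0,1]$ we have $|1-\lambda|\le|1-\theta\lambda|+(1-\theta)\le2|1-\theta\lambda|$. So \eqref{eq:tau} gives
\begin{equation}\label{eq:kem}
n\atau_t\le t+2\mathcal K .
\end{equation}
For $t\ge nm+\mathcal K$ this yields $\atau_t\le3t/n$, and substituting the step size proves the second claim.

The values of $\mathcal K$ in the table come from the explicit eigenvalues. The numbers $|1-\lambda|$ are of order $(j^2+k^2)/n$ on the grid, for $0\le j,k<\sqrt n$. They are of order $j^2/n^2$ on the cycle and $|j|/n$ on the directed cycle, for $|j|\le n/2$. By the first claim, the rate requires $t\ge nm$ and $\atau_t\le t/n$, up to logarithms. On the cycle, $(P^k)_{vv}$ is at least of order $k^{-1/2}$, so $\atau_t$ is at least of order $\sqrt t$. This forces $t\ge n^2$, up to logarithms.

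\paragraph{Smooth losses.}
The claim about $\AErr$ in Corollary~\ref{cor:smooth} follows from \eqref{eq:kem} in the same way. Each column of $K_t$ sums to one, so Lemma~\ref{lem:res}(i) gives $\tau_t(w)\ge t/n$ for every $w$. With \eqref{eq:kem}, this gives $\max_v\tau_t(v)\le t/n+2\mathcal K$. The right-hand side is at most $3t/n$ once $t\ge n^2/(1-\sigma_2(P))$, which proves the claim for every agent. Sharpness is proved at the end of Appendix~\ref{app:cospectral}.

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Setup}

Use the loss \eqref{eq:huber} with $2\le b\le t$ and observations in $[-a,a]$. A step from $x\in[-a,a]$ with observation $z$ leads to $(1-1/b)x+z/b$. So the iterates stay in $[-a,a]$ and the recursion is linear. If $\bar Z_w$ is the mean of the observations of agent $w$, then
\[
\E[\widehat X\mid\text{data}]=H\bar Z,\qquad H:=\sum_{j=1}^{t-1}h_jP^j,\qquad h_j:=\frac1b\Big(1-\frac jt\Big)\Big(1-\frac1b\Big)^{j-1}.
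\]
Bernoulli's inequality, the bound $\lfloor b/2\rfloor\ge b/4$ and geometric sums give
\begin{equation}\label{eq:h}
0\le h_j\le\frac1b,\qquad h_j\ge\frac1{4b}\ \text{ for }j\le\frac b2,\qquad\frac1{16}\le\sum_{j\le b/2}h_j\le\sum_jh_j\le1,\qquad\sum_jjh_j\le b .
\end{equation}
If $Z$ is uniform on $\{-a,a\}$, then $x^\star=0$ and $r(x)-r(0)=x^2/(2\eta b)$ on $[-a,a]$. The $\bar Z_w$ are independent and centred, with variance $a^2/m$. By the conditional Jensen inequality,
\begin{equation}\label{eq:var}
\Err_v\ge\frac{\eta L^2b}{8m}\sum_wH_{vw}^2 .
\end{equation}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:smooth}}\label{app:lowermain}

Since $\AErr^\star$ is a supremum, it suffices to give one problem for each of its three terms.

\paragraph{First term.}
Let $L':=\min\{L,G/(\eta t)\}$. Use \eqref{eq:huber} with $b=1$, with $L'$ in place of $L$, and with $Z\equiv G$. Steps have length at most $\eta L'$, so $\widehat X_v\le G/2$. As $\eta L'\le G/2$, every agent has
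\[
\Err_v\ge\frac{L'G}2-\frac{\eta L'^2}2\ge\frac14\min\Big\{GL,\frac{G^2}{\eta t}\Big\}.
\]

\paragraph{Second term.}
Take $\ell(x,z)=L|x-x_0|$ with $x_0:=\min\{G,\eta L/6\}$. All agents alternate between $0$ and $\eta L$. Hence $\widehat X_v\ge\eta L/3$ and $\Err_v\ge\eta L^2/6$.

\paragraph{Return probabilities.}
Stopping the chain at its first visit to $v$ within a time window shows that, for all $w$, $k_0\ge0$ and $l\ge1$,
\begin{equation}\label{eq:window}
\sum_{k=k_0}^{k_0+l-1}(P^k)_{wv}\le\sum_{k=0}^{l-1}(P^k)_{vv}.
\end{equation}
Cut the series for $\tau_t(v)$ into windows of length $\lfloor t/2\rfloor+1$. This gives $\tau_t(v)\le(1-e^{-1/2})^{-1}\sum_{k\le t/2}(P^k)_{vv}$, and so
\begin{equation}\label{eq:mass}
\sum_{2\le k\le t/2}(P^k)_{vv}\ge\frac{\tau_t(v)}3-2 .
\end{equation}
The range of this sum is covered by the sets $I_b:=\{k\ge2:\ b/4<k\le b/2\}$ with $b\in\{t,t/2,t/4,\dots\}$ and $b\ge4$. There are at most $\Lambda$ such sets. For $k\in I_b$, the coefficient of $P^k$ in $H^2$ is at least $(k-1)/(16b^2)\ge1/(128b)$, by \eqref{eq:h}. Thus
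\begin{equation}\label{eq:H2}
\sum_wH_{vw}H_{wv}=(H^2)_{vv}\ge\frac1{128b}\sum_{k\in I_b}(P^k)_{vv}.
\end{equation}

\paragraph{Third term.}
If $\atau_t<12$, the third term is at most a constant times the second. Otherwise, averaging \eqref{eq:mass} over $v$ gives a value of $b$ with $\frac1n\sum_{k\in I_b}\tr P^k\ge\atau_t/(6\Lambda)$. Since $\sum_{v,w}H_{vw}^2\ge\tr H^2$, inequalities \eqref{eq:var} and \eqref{eq:H2} give
\[
\AErr\ge\frac{\eta L^2\,\atau_t}{6144\,m\Lambda}.
\]
This completes the proof of Theorem~\ref{thm:main}.

\paragraph{A single agent.}
Let $\tau_t(v)\ge12$. By \eqref{eq:mass} and \eqref{eq:H2}, some $b$ satisfies $(H^2)_{vv}\ge\tau_t(v)/(768b\Lambda)$. By \eqref{eq:h} and \eqref{eq:window}, $H_{wv}\le e\,\tau_t(v)/b$ for all $w$, and $\sum_wH_{wv}\le1$. Hence $\sum_wH_{wv}^2\le e\,\tau_t(v)/b$. The Cauchy--Schwarz inequality gives
\[
b\sum_wH_{vw}^2\ge\frac{b\,\big((H^2)_{vv}\big)^2}{\sum_wH_{wv}^2}\ge\frac{\tau_t(v)}{768^2e\,\Lambda^2}.
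\]
With \eqref{eq:var}, this completes the proof of Theorem~\ref{thm:smooth}. \qed

\subsection{Proof of Theorem~\ref{thm:cospectral}}\label{app:cospectral}

We need a matrix with the eigenvalues of $J$ that nearly isolates a set of prescribed size. The closest earlier construction is that of \citet{MS20}. \citet{Meh22} proposes a family with edge expansion of order $1/n$, whose non-negativity is conjectured there. The path in our construction is modelled on the winning streak chain of \citet{LW98}.

\begin{proposition}[A nearly isolated set]\label{prop:trap}
Let $n\ge4$ and $1\le\nu\le n/2$, with $n-\nu$ even. There are a doubly stochastic matrix $P_*$ with eigenvalues $1,0,\dots,0$ and a set $C$ of size $\nu$ such that $\sum_{w\notin C}(P_*)_{vw}\le25(\ln n)/n$ for all $v\in C$.
\end{proposition}

\begin{proof}
Let $k:=(n-\nu)/2\ge n/4$. Split $V$ into a path $\{1,\dots,k\}$, a cycle $\{\bar1,\dots,\bar k\}$ and the set $C$. Let $\mathcal R$ be the union of the cycle and $C$. Write $e_v$ for the unit row vectors. Write $\pi$, $\mu_{\mathcal R}$ and $\mu_C$ for the uniform distributions on $V$, $\mathcal R$ and $C$, also as row vectors. Put
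\[
p:=\frac{|\mathcal R|}{|\mathcal R|+1},\qquad\delta:=\frac1{3n^2},\qquad\theta:=\delta^{2/k}.
\]

\emph{A first matrix.} Let $P_0$ have the rows
\[
\begin{array}{ll}
p\,e_{i+1}+(1-p)\pi&\text{at a path node }i<k,\\
\pi&\text{at the path node }k,\\
p\theta\,e_{\overline{j+1}}+p(1-\theta)\mu_{\mathcal R}+(1-p)e_1&\text{at a cycle node }\bar j\text{ (indices modulo }k),\\
p\theta\,\mu_C+p(1-\theta)\mu_{\mathcal R}+(1-p)e_1&\text{at a node of }C.
\end{array}
\]
The coefficients of $\pi$ add up to $(k-1)(1-p)+1=n(1-p)$, so they contribute $1-p$ to each column. The remaining terms contribute $p$ to each column; for column $1$ this is the identity $|\mathcal R|(1-p)=p$. Thus $P_0$ is doubly stochastic.

Put $u_i:=e_i-\pi$ and $w_j:=e_{\bar j}-\mu_C$. These vectors, together with the zero-sum vectors supported on $C$, span all zero-sum row vectors. Indeed, the restrictions of the $u_i$ to the path are linearly independent because $k<n$, and the $w_j$ account for the cycle. Right multiplication by $P_0$ annihilates the zero-sum vectors on $C$, and
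\[
u_iP_0=p\,u_{i+1}\ \ (i<k),\qquad u_kP_0=0,\qquad w_jP_0=p\theta\,w_{j+1}\ \ (j\text{ modulo }k).
\]

\emph{Removing the eigenvalues of the cycle.} Let $y:=w_1+\delta u_1$ and
\[
P_1:=P_0+p\theta\delta\,(e_{\bar k}-\mu_{\mathcal R})^\top u_1-p\delta\,(e_k-\mu_{\mathcal R})^\top y .
\]
All four vectors in the correction sum to zero, so the rows and columns of $P_1$ sum to one. Among the spanning vectors, only $w_k$ has a non-zero inner product with $e_{\bar k}-\mu_{\mathcal R}$, and only $u_k$ has one with $e_k-\mu_{\mathcal R}$. Both inner products equal one. So $P_1$ acts on the spanning vectors as $P_0$ does, except that
\[
w_kP_1=p\theta\,y,\qquad u_kP_1=-p\delta\,y .
\]
Each $u_i$ and each $w_j$ is therefore mapped to a multiple of $y$ by some power of $P_1$. Also $yP_1^k=p^k(\theta^k-\delta^2)y=0$. Hence $P_1$ is nilpotent on zero-sum vectors.

\emph{Restoring non-negativity.} Every entry of $P_1-P_0$ has modulus at most $3\delta=n^{-2}$. So $P_*:=(1-\frac1n)P_1+\frac1nJ$ satisfies $P_*\ge(1-\frac1n)P_0$ entrywise. It is doubly stochastic and nilpotent on zero-sum vectors, so its eigenvalues are $1,0,\dots,0$. The mass that a row in $C$ places outside $C$ is at most
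\[
\frac1n+(1-p)+(1-\theta)\le\frac3n+\frac{2\ln(3n^2)}{k}\le\frac{12+16\ln n}{n}\le\frac{25\ln n}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cospectral}]
Take $P:=\sigma I+(1-\sigma)P_*$. From any node of $C$, the chain leaves $C$ in one step with probability at most $1/T$. Hence $\sum_{w\in C}(P^j)_{vw}\ge1-j/T$ for $v\in C$.

(a) For $j\le b/2\le T/2$, this mass is at least $1/2$. So \eqref{eq:h} gives $\sum_{w\in C}H_{vw}\ge1/32$, and therefore $\sum_wH_{vw}^2\ge2^{-10}/\nu$. Now apply \eqref{eq:var}.

(b) The run is deterministic, and $(P^j\bar Z)_v\ge a(1-2j/T)$ for $v\in C$. By \eqref{eq:h}, $\widehat X_v\ge a(1/16-2b/T)\ge a/32$. The claim follows because $R(x)-R(0)=x^2/(2\eta b)$ on $[-a,a]$.
\end{proof}

\paragraph{Sharpness in Corollary~\ref{cor:smooth}.}
Take $n$ large and $\nu\in\{1,2\}$ of the same parity as $n$. Use part (a) with $b=\min\{t,T\}$, together with the smooth problem for the first term in Appendix~\ref{app:lowermain}. For every $\eta$, one of these two problems gives the agents in $C$ an error at least of order
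\[
GL\sqrt{\frac{\min\{t,T\}}{mt}} .
\]
For this to be $\widetilde O(GL/\sqrt{nm})$, the horizon must be at least $nT\simeq n^2/(1-\sigma)$, up to logarithms. \qed

\end{document}
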